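\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\PR}{\mathbb P}
\newcommand{\ER}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\W}{\mathcal W}

\begin{document}

\title[Constrained normalization constants]{An elementary proof of the
variational bounds for constrained normalization constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short calculus proof of Yin's bounds for constrained
normalization constants on the hypercube, for smooth functions whose
gradients have low complexity on the solid cube. Our upper bound has no
smoothness term, and it corrects a logarithm that makes the original
statement fail in a degenerate range. We then recover, with a smaller
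error, the variational formula for exponential random graphs with
constrained edge density.
\end{abstract}

\maketitle

\section{Introduction}

An exponential random graph model weights each graph according to a few of
its subgraph densities. Fix finite simple graphs $H_1,\dots,H_s$, with
$H_1$ a single edge, and real parameters $\zeta_1,\dots,\zeta_s$. Write
$t(H,G)$ for the proportion of maps $V(H)\to V(G)$ that preserve edges. In
the constrained model of Kenyon and Yin \cite{KY}, a simple graph $G$ on $N$
vertices is admitted only if its edge density is within $t>0$ of a
prescribed value $e$. The conditional normalization constant is
\begin{equation}\label{psi}
\psi^{e,\zeta}_{N,t}=\frac1{N^2}\log\sum_{G:\,|t(H_1,G)-e|\le t}
\exp\Big(N^2\sum_{i=1}^s\zeta_i\,t(H_i,G)\Big).
\end{equation}
Its limit was found in \cite{KY} by the graph limit methods of
\cite{CDi,CV}, which give very slow rates of convergence.

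Yin \cite{Yin} obtained polynomial rates from a general theorem about
\begin{equation}\label{Fc}
F^c=\log\sum_{x\in\{0,1\}^n:\,|h(x)|\le tn}\exp(f(x)),
\end{equation}
where $f$ and $h$ are smooth functions on $[0,1]^n$ whose gradients can be
approximated from small finite sets. The theorem bounds $F^c$ on both sides
by values, at $u$ near $t$, of
\begin{equation}\label{M}
M(u)=\sup_{y\in[0,1]^n:\,|h(y)|\le un}\big(f(y)-I(y)\big),
\end{equation}
where $I(y)=\sum_{i}\big(y_i\log y_i+(1-y_i)\log(1-y_i)\big)$. We use the
conventions $0\log0=0$ and $\sup\emptyset=\log0=-\infty$. Her upper bound is
a reduction to the nonlinear large deviation theorem of Chatterjee and Dembo
\cite{CD}, and most of the work lies in that theorem.

Several other approaches to nonlinear large deviations have since appeared.
They use stochastic localization \cite{Eldan}, information inequalities
\cite{Austin}, coverings by convex sets \cite{CoD}, convex duality
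\cite{Aug}, or transportation \cite{Aug2}. The shortest general argument
that we know, and the one closest to ours, is Augeri's \cite{Aug}. It uses
the minimax theorem, and it needs a net for the \emph{convex hull} of the set
of gradients, which Yin's hypotheses do not supply.

We prove the upper bound directly, in the manner of Rolle's theorem: we
maximize one auxiliary function and read off the first order conditions.
This single step dominates each term of \eqref{Fc} by a product measure and
also disposes of the constraint. It involves no duality theorem, convex hull,
second derivative or concentration estimate. Section \ref{overview} recalls
the earlier results, and explains why one term $\log R$ in Yin's statement
has to be read as $\log\max\{1,R\}$. Theorem \ref{main} proves the theorem so
corrected, under the original hypotheses and with a smaller error.
Theorem \ref{graphs} applies it to \eqref{psi}. Neither proof relies on a
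result from the references.

\section{Overview of earlier results}\label{overview}

Let $\|\cdot\|$ be the supremum norm on $[0,1]^n$ and $|\cdot|_2$ the
Euclidean norm. With subscripts on $f$ and $h$ denoting partial derivatives,
put
\[
a=\|f\|,\quad b_i=\|f_i\|,\quad c_{ij}=\|f_{ij}\|,\qquad
\alpha=\|h\|,\quad \beta_i=\|h_i\|,\quad \gamma_{ij}=\|h_{ij}\|.
\]
For $\epsilon>0$, let $\D_f(\epsilon)\subset\R^n$ be any finite set such that
\begin{equation}\label{net}
\min_{d\in\D_f(\epsilon)}|\nabla f(z)-d|_2\le\sqrt n\,\epsilon
\qquad\text{for all }z\in[0,1]^n,
\end{equation}
and similarly for $\D_h(\epsilon)$. This is the hypothesis of \cite{Yin}.
(The final version of \cite{CD} imposes it only at the vertices, and we make
no claim under that weaker hypothesis.) Given $\delta,\epsilon>0$, set
\[
K=\log2+\frac{2a}{n},\qquad
\beta=\Big(\frac1n\sum_i\beta_i^2\Big)^{1/2},\qquad
R=\frac{12K\beta}{\delta\epsilon},
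\]
and define $\delta_0,\eta_0,\epsilon_0\ge0$ by
\[
(\delta_0n)^2=6\sum_i(\alpha\gamma_{ii}+\beta_i^2),\qquad
(\eta_0n)^2=6\sum_i(ac_{ii}+b_i^2),\qquad
(\epsilon_0n)^2=24n.
\]

For twice continuously differentiable $f$ and $h$, the main theorem of Yin
\cite[Theorem 3.1]{Yin} asserts that
\begin{equation}\label{lower}
F^c\ge M(t-\delta_0)-\epsilon_0n-\eta_0n-\log2
\end{equation}
and
\begin{multline}\label{yin}
F^c\le M(t+\delta)+\frac\epsilon4\Big(n\sum_im_i^2\Big)^{1/2}+3n\epsilon
+\log R\\
+\log|\D_f(\epsilon/3)|+\log|\D_h(\delta\epsilon/(6K))|+S.
\end{multline}
Here $m_i=b_i+2K\beta_i/\delta$, and the smoothness term is
\begin{multline*}
S=4\Big(\sum_i(ln_{ii}+m_i^2)
+\frac14\sum_{i,j}(ln_{ij}^2+m_im_jn_{ij}+4m_in_{ij})\Big)^{1/2}\\
+\frac14\Big(\sum_im_i^2\Big)^{1/2}\Big(\sum_in_{ii}^2\Big)^{1/2}
+3\sum_in_{ii}+\log2,
\end{multline*}
with $l=a+nK$ and
$n_{ij}=c_{ij}+2K\gamma_{ij}/\delta+6K\beta_i\beta_j/(n\delta^2)$. All that
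we shall use about $S$ is that $S\ge\log 2$.

In \cite{Yin} the number $R$ serves as a bound on the size of a nonempty
grid, so $R\ge1$ is tacitly assumed. For small $R$, \eqref{yin} can fail.
Take $n=t=\delta=\epsilon=1$, $f=0$ and $h(x)=\eta x$, with one-point nets,
and let $\eta\downarrow0$. Then $F^c=\log2$ and $\log R\to-\infty$, while all
other terms stay bounded. To have a statement for all parameters, one
should replace $\log R$ by $\log^+R=\log\max\{1,R\}$.

For the sum without a constraint, Augeri \cite[Theorem 1.1]{Aug} proved the
upper bound $\sup(f-I)+n\epsilon+\log|\D|$, where $\D$ is a
$\sqrt n\,\epsilon$-net of the convex hull of $\nabla f([0,1]^n)$. She
dominates each term of the sum by a product measure and then takes a union
bound over the net. We keep this plan, but we need the parameter of the
product measure to be an actual gradient, since \eqref{net} does not cover
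averages of gradients.

\section{Nonlinear large deviations}\label{ld}

\begin{theorem}\label{main}
Let $f,h:[0,1]^n\to\R$ be continuously differentiable, let
$t,\delta,\epsilon>0$, and let the nets satisfy \eqref{net}. Then
\begin{equation}\label{upper}
F^c\le M(t+\delta)+n\epsilon+\log^+R
+\log|\D_f(\epsilon/3)|+\log|\D_h(\delta\epsilon/(6K))|.
\end{equation}
If $f$ and $h$ are twice continuously differentiable, then the lower bound
\eqref{lower} holds as well.
\end{theorem}

Comparing terms, \eqref{upper} implies the corrected form of \eqref{yin} for
all parameters. Since $S\ge\log2$, it also implies \eqref{yin} exactly as
printed whenever $R\ge1/2$, which includes the whole range covered by the
original argument.

The proof uses the product probability measures
\[
p_\lambda(x)=\prod_{i=1}^n\frac{\exp(\lambda_ix_i)}{1+\exp(\lambda_i)},
\qquad x\in\{0,1\}^n,\quad\lambda\in\R^n.
\]
The map $\nabla I(y)=(\log(y_i/(1-y_i)))_i$ sends $(0,1)^n$ onto $\R^n$, and
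substitution gives
\begin{equation}\label{tangent}
\log p_\lambda(x)=I(y)+\lambda\cdot(x-y)\qquad\text{if }\lambda=\nabla I(y).
\end{equation}
Recall also that $-n\log2\le I\le0$, and that $I=0$ on $\{0,1\}^n$.

The following lemma replaces both the Chatterjee--Dembo theorem and the
reduction to it. It is modeled on the multidirectional mean value
inequalities of Clarke and Ledyaev \cite{CL}; see \cite{HI} for a related
auxiliary function. The quadratic penalty is a classical device for
producing Lagrange multipliers \cite{McS}.

\begin{lemma}\label{key}
Let $f,h$ be continuously differentiable and $t,\delta>0$. For each
$x\in\{0,1\}^n$ with $|h(x)|\le tn$, there are $z\in[0,1]^n$ and
$\theta\in[-2K/\delta,2K/\delta]$ such that
\[
f(x)\le M(t+\delta)+\log p_\lambda(x),\qquad\text{where }
\lambda=\nabla f(z)+\theta\nabla h(z).
\]
\end{lemma}

\begin{proof}
Let $r=M(t+\delta)-f(x)$. Taking $y=x$ in \eqref{M} shows that $r\ge0$. Put
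\[
\rho(z)=\frac{\max\{|h(z)|-tn,\,0\}}{\delta n},\qquad g=f-nK\rho^2.
\]
Then $g$ is continuously differentiable, $g(x)=f(x)$, and
$\nabla g(z)=\nabla f(z)+\theta\nabla h(z)$ with $|\theta|=2K\rho(z)/\delta$.
We maximize the continuous function
\[
\Phi(\tau,y)=g(z)-f(x)-\tau\big(I(y)+r\big),\qquad z=x+\tau(y-x),
\]
over $(\tau,y)\in[0,1]\times[0,1]^n$. Since $\Phi(0,\cdot)=0$, every
maximizer has $\Phi\ge0$, and hence
\[
nK\rho(z)^2\le f(z)-f(x)-\tau I(y)\le2a+n\log2=nK.
\]
So $\rho(z)\le1$, which means that $|h(z)|\le(t+\delta)n$ and
$|\theta|\le2K/\delta$.

We claim that some maximizer has $\tau<1$, $y\in(0,1)^n$ and
$\nabla I(y)=\nabla g(z)$. If the maximum is zero, take $\tau=0$ and choose
$y$ with $\nabla I(y)=\nabla g(x)$. If it is positive, take any maximizer.
Clearly $\tau>0$. Also $\tau<1$, since otherwise $y=z$ and
$\Phi\le f(y)-I(y)-M(t+\delta)\le0$. No coordinate of $y$ is $0$ or $1$,
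because there the inward slope of $-I$ is $+\infty$, whereas $\nabla g$ is
bounded. Thus $0=\nabla_y\Phi=\tau(\nabla g(z)-\nabla I(y))$, as claimed.

At this maximizer let $\lambda=\nabla g(z)=\nabla I(y)$. As $\tau<1$, the
right derivative of $\Phi$ in $\tau$ is nonpositive. By \eqref{tangent},
\[
0\ge\lambda\cdot(y-x)-I(y)-r=f(x)-M(t+\delta)-\log p_\lambda(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound]
We round $\lambda$ as in \cite{Yin}. Cut $[-2K/\delta,2K/\delta]$ into
$J=\max\{1,\lceil R/2\rceil\}\le\max\{1,R\}$ equal intervals. Let $\D$ be the
set of vectors $d=d^f+\theta'd^h$, where $d^f\in\D_f(\epsilon/3)$,
$d^h\in\D_h(\delta\epsilon/(6K))$, and $\theta'$ is one of the $J$ midpoints.

Take $x,z,\theta,\lambda$ as in the lemma. The midpoint $\theta'$ nearest to
$\theta$ satisfies $\beta|\theta-\theta'|\le2K\beta/(\delta J)\le\epsilon/3$.
Choose $d^f$ and $d^h$ nearest to $\nabla f(z)$ and $\nabla h(z)$. Then each
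of the three terms in
\[
\lambda-d=(\nabla f(z)-d^f)+(\theta-\theta')\nabla h(z)
+\theta'(\nabla h(z)-d^h)
\]
has Euclidean norm at most $\sqrt n\,\epsilon/3$. The partial derivatives of
$\lambda\mapsto\log p_\lambda(x)$ lie in $[-1,1]$, so
$\log p_\lambda(x)\le\log p_d(x)+n\epsilon$. Every term of \eqref{Fc}
therefore satisfies
\[
\exp(f(x))\le\exp\big(M(t+\delta)+n\epsilon\big)\sum_{d\in\D}p_d(x).
\]
Summing over $x$ gives $F^c\le M(t+\delta)+n\epsilon+\log|\D|$, and
\eqref{upper} follows.
\end{proof}

For the lower bound we keep the change of measure used in \cite{CD,Yin}. The
second moment computations there reduce to one application of Lindeberg's
replacement trick.

\begin{proof}[Proof of the lower bound]
Let $y\in[0,1]^n$ satisfy $|h(y)|\le(t-\delta_0)n$. Let $q$ be the product
measure on $\{0,1\}^n$ with mean $y$, and let $Y$ have law $q$. A $C^2$
function $\varphi$ on $[0,1]$ differs from its chord by at most
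$\|\varphi''\|/8$. Replacing $y_i$ by $Y_i$ one coordinate at a time, we get
\[
|\ER\varphi(Y)-\varphi(y)|\le\frac18\sum_i\|\varphi_{ii}\|
\qquad\text{for }\varphi\in C^2([0,1]^n).
\]
For $\varphi=(h-h(y))^2$ we have
$\|\varphi_{ii}\|\le2\beta_i^2+4\alpha\gamma_{ii}$, and likewise for $f$.
Hence
\[
\ER(h(Y)-h(y))^2\le\frac{(\delta_0n)^2}{12},\qquad
\ER(f(Y)-f(y))^2\le\frac{(\eta_0n)^2}{12}.
\]
The variable $\log q(Y)$ has mean $I(y)$. It is a sum of $n$ independent
terms, each with second moment at most $2$, since $u\log^2u\le1$ on $[0,1]$.
So its variance is at most $2n=(\epsilon_0n)^2/12$. By Chebyshev's
inequality, the set $A$ of $x$ in the support of $q$ with
\[
|h(x)-h(y)|\le\delta_0n,\quad|f(x)-f(y)|\le\eta_0n,\quad
|\log q(x)-I(y)|\le\epsilon_0n
\]
has $q(A)\ge3/4$. Every $x\in A$ satisfies $|h(x)|\le tn$, so
\[
\exp(F^c)\ge\sum_{x\in A}q(x)\exp\big(f(x)-\log q(x)\big)
\ge\frac34\exp\big(f(y)-I(y)-\eta_0n-\epsilon_0n\big).
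\]
The supremum over $y$ gives \eqref{lower}.
\end{proof}

\section{Application to exponential random graphs}\label{application}

Let $N\ge2$ and $n=\binom N2$. Regard $x\in[0,1]^n$ as a symmetric
$N\times N$ matrix with zero diagonal. For a simple graph $H$ with vertex set
$[k]$ and edge set $E$, put
\[
T_H(x)=N^{2-k}\sum_{w\in[N]^k}\ \prod_{\{l,l'\}\in E}x_{w_lw_{l'}}.
\]
If $x$ is the adjacency matrix of $G$, then $T_H(x)=N^2t(H,G)$. Let
\begin{equation}\label{fh}
f=\sum_{i=1}^s\zeta_iT_{H_i},\qquad h=T_{H_1}-N^2e,\qquad
t'=\frac{2Nt}{N-1}.
\end{equation}
Then $N^2\psi^{e,\zeta}_{N,t}$ is the constant $F^c$ with $t'$ in place
of $t$.

\begin{theorem}\label{graphs}
Let $N\ge2$, $e\in[0,1]$, $t>0$ and $B=1+\sum_i|\zeta_i|$. Define $M$ by
\eqref{M} and \eqref{fh}, and let $\Delta=2\sqrt{6/n}$. Then
\[
\frac{M(t'-\Delta)}{N^2}-CBN^{-1/2}\le\psi^{e,\zeta}_{N,t}
\le\frac{M(t'+\Delta)}{N^2}+CB^{2/3}N^{-1/3},
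\]
where $C$ depends only on $H_1,\dots,H_s$.
\end{theorem}

To construct the net we use two familiar tools in place of the spectral
argument of \cite{CD}: cut matrices \cite{FK} and Maurey's sampling
method \cite{Pisier}.

\begin{proof}
Suppose $H$ has $m\ge1$ edges; otherwise $T_H$ is constant. For $i<j$, the
derivative $\partial T_H/\partial x_{ij}$ is a sum over the $2m$ oriented
edges $(l,l')$ of $H$. In each summand we set $w_l=i$ and $w_{l'}=j$, omit
the factor of that edge, and average over the other $k-2$ coordinates of $w$.
No remaining edge contains both $l$ and $l'$. So, once the other coordinates
are fixed, the product has the form $u_iv_j$ with $u,v\in[0,1]^N$. Rounding
$u$ and $v$ independently at random shows that $(u_iv_j)_{i<j}$ is in the
convex hull of
\[
\W=\big\{\pm(u_iv_j)_{i<j}:u,v\in\{0,1\}^N\big\}.
\]
This hull is symmetric, so it contains $\nabla f(x)/L$, where
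$L=2B\max_i|E(H_i)|$.

Write $\nabla f(x)=\ER(LW)$ with $W$ a random element of $\W$. Each coordinate
of the average of $\nu=\lceil L^2/\epsilon^2\rceil$ independent copies of $LW$
has variance at most $\epsilon^2$. Some value of this average is therefore
within $\sqrt n\,\epsilon$ of $\nabla f(x)$. Taking all averages of $\nu$
elements of $L\W$ as the net, we obtain
\[
\log|\D_f(\epsilon)|\le\nu(2N+1)\log2\le CN(1+B^2/\epsilon^2).
\]

Since $\nabla h=(2,\dots,2)$, the net for $h$ is a single point, $\beta=2$,
and $\delta_0=\Delta$. Also $a\le BN^2$, so $K\le CB$. Apply \eqref{upper}
with $\delta=\Delta$ and $\epsilon=B^{2/3}N^{-1/3}$. Each of $n\epsilon$,
$\log|\D_f(\epsilon/3)|$ and $\log^+R\le R\le CB^{1/3}N^{4/3}$ is at most
$CB^{2/3}N^{5/3}$. This proves the upper bound.

The first derivatives of $f$ are bounded by $L$. Two distinct edges of $H$
cover at least three vertices, so
$\|\partial^2T_H/\partial x_{ij}^2\|\le4m^2/N$. It follows that
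$\eta_0n\le CBN^{3/2}$. As $\epsilon_0n\le CN$, the lower bound follows from
\eqref{lower}.
\end{proof}

\begin{remark}
Theorem \ref{graphs} implies \cite[Theorem 4.1]{Yin}. That result has, for
$\kappa>8$, the wider margin $cn^{-1/(2\kappa)}$ in place of $\Delta$ (we may
take $c=2\sqrt6$), the same lower error, and an upper error of order at least
$B^{8/5}N^{(8-\kappa)/(5\kappa)}(\log N)^{1/5}$. The implication holds because
$M$ is nondecreasing and $(8-\kappa)/(5\kappa)>-1/3$. We do not claim that the
exponent $1/3$ is optimal.
\end{remark}

\begin{remark}
A further statement, \cite[Theorem 4.2]{Yin}, reduces the variational problem
to constant matrices when $\zeta_2,\dots,\zeta_s\ge0$. We do not recover it,
because it fails in that generality. Take $s=2$, $H_2$ a triangle,
$\zeta=(0,10)$, $e=1/4$ and $t=1/8$. A clique on $\lfloor N/2\rfloor$ vertices
shows that $\liminf_N\psi^{e,\zeta}_{N,t}\ge10/8$. The supremum over constants
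is at most $10(3/8)^3+\frac12\log2<0.9$.
\end{remark}

\end{document}
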